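\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\d{\mathrm{d}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Ac{\mathcal{A}}
\def\Fc{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\Wc{\mathcal{W}_2}
\def\Ent{\mathrm{Ent}}
\def\mra{\mathrm{a}}
\def\eps{\varepsilon}
\def\bolx{\boldsymbol{x}}
\def\boX{\boldsymbol{X}}

\begin{document}

\title{Schr\"odinger bridge for time series\\ without density or finite entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schr\"odinger bridge for time series of Hamdouche, Henry-Labord\`ere and Pham is the diffusion of least energy with a prescribed joint law $\mu$ at $N$ dates. Its optimality is known when $\mu$ has a density and finite relative entropy. We remove both assumptions, for Brownian motion and for smooth uniformly elliptic references. For every $\mu$ with a finite second moment, the same path-dependent diffusion is the unique minimizer of a renormalized energy, and the excess energy of any competitor equals its relative entropy with respect to the bridge.

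The renormalization weights the energy by the power $\lambda$ of the time left before the next date, and lets $\lambda\to0$. The bridge solves the weighted problem up to an error of sharp order $\lambda$. For the Brownian reference it does so up to a factor $1-2\lambda^2+O(\lambda^3)$, uniformly in the target, the dimension and the grid, and the constant $2$ is optimal. Finally, we express the growth of the value through a conditional information dimension of $\mu$.
\end{abstract}

\section{Introduction}

Many time series have no joint density. Prices are quoted on a grid of ticks, the components of a factor model satisfy exact relations, and images are commonly modeled as lying on a set of low dimension. The empirical measure of a data set is always singular. A variational principle for a generative model should therefore cover singular laws.

The {\it Schr\"odinger bridge for time series} (SBTS) was introduced by Hamdouche, Henry-Labord\`ere and Pham \cite{HHP}. Their Theorem 3.1 gives the drift of least energy that steers a Brownian motion to a joint law $\mu$, provided that $\mu$ has a density and finite entropy relative to the Brownian marginal. It has since been extended to {\it references with jumps} \cite{DPZ}, to {\it degenerate Gaussian references} \cite{Boc} and to {\it diffusion references} \cite{SSS}. These extensions keep the entropy criterion, which is identically infinite when the target is singular with respect to the reference. The {\it Schr\"odinger--Bass} model \cite{SBBTS} uses another criterion, in which the volatility is also controlled.

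The candidate solution for a singular target is well known: it is the mixture of reference bridges, whose drift is an $h$-transform, see \cite{Jam,Bau}. Its variational meaning has been studied in particular cases, by modifying the constraint. Fleming and Sheu \cite{FS} treat a point target with a terminal penalty. Singular Gaussian marginals \cite{CCGP} and a singular target from the Kyle model \cite{AC} are reached as limits of regular problems. The paper \cite{JXZ} replaces the marginal constraints by transport penalties, and finds a logarithmic blow-up of the value for discrete marginals.

In this paper, we keep the constraint exact and compare the mixture of bridges $\P^*$ with every controlled diffusion $\P$ that satisfies it. Let $J^\eps$ be the energy spent outside the last fraction $\eps$ of each period. Let $J_\lambda$ be the energy weighted by the power $\lambda$ of the remaining fraction, and $V_\lambda$ its infimum. For every $\mu$ with a finite second moment, we prove that
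\[
\lim_{\lambda\downarrow0}\big[J_\lambda(\P)-V_\lambda\big]\;=\;\limsup_{\eps\downarrow0}\big[J^\eps(\P)-J^\eps(\P^*)\big]\;=\;\Hc(\P|\P^*),
\]
where $\Hc$ is the relative entropy, and we give sharp bounds for fixed $\lambda$. The moment condition is necessary for $V_\lambda$ to be finite. When $\mu$ has finite entropy, the identity reduces to Csisz\'ar's Pythagorean identity \cite{Csi} and contains the theorem of \cite{HHP}. References with jumps are not considered here.

The proof in \cite{HHP} applies Jensen's inequality to the density ratio of $\mu$, which is not available here. A further difficulty is that a competitor can postpone its effort: along a sequence $\eps\to0$, it may spend a negligible fraction of the energy of $\P^*$ (Section \ref{sec:dirac}). We deal with this by running the competitor backward from the next date, where its law is known, and summing transport estimates over dyadic time scales. Several tools are borrowed. The use of entropy under time reversal is due to F\"ollmer \cite{Fol}, and the derivation of transport inequalities by coupling drifts follows \cite{DGW,Leh}. The two criteria are analogues of vanishing discount and overtaking optimality in infinite horizon control \cite{Bla,CHL}.

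Section \ref{sec:sol} contains the main theorem. Section \ref{sec:value} gives the optimal constant for the Brownian reference and the growth of the value. The examples of Section \ref{sec:ex} include degenerate autoregressive models and empirical measures.

\section{Problem formulation}

Fix dates $0=t_0<t_1<\dots<t_N=T$ and set $\Delta_i=t_{i+1}-t_i$. Let $X$ be the canonical process on $\Omega=C([0,T];\R^d)$, with $X_0=0$ and filtration $(\Fc_t)$. We write $\boX_i=(X_{t_1},\dots,X_{t_i})$, $\bolx_i=(x_1,\dots,x_i)$ and $x_0=0$. The target is a probability measure $\mu$ on $(\R^d)^N$, and $\mu_i(\cdot|\bolx_i)$ is the conditional law of $x_{i+1}$ given $\bolx_i$. We only assume that
\[
M(\mu)\;:=\;\sum_{i=0}^{N-1}\Big(1+\frac{\E_\mu|X_{t_{i+1}}-X_{t_i}|^2}{\Delta_i}\Big)\;<\;\infty .
\]

The reference $\Q$ is the law of $\d X_t=b(X_t)\d t+\sigma(X_t)\d W_t$. The coefficients are smooth and bounded together with all their derivatives, $\sigma$ is a square matrix, and $\sigma\sigma^\top$ is uniformly elliptic. The transition density is assumed to satisfy, for some $c\geq1$ and all $t\in(0,T]$,
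\begin{align}
c^{-1}t^{-d/2}e^{-c|x-y|^2/t}\;\le\;p_t(x,y)\;&\le\;c\,t^{-d/2}e^{-|x-y|^2/(ct)},\label{gauss}\\
|\nabla_x\ln p_t(x,y)|+|\nabla_y\ln p_t(x,y)|\;&\le\;c\big(t^{-1/2}+|x-y|/t\big).\label{grad}
\end{align}
These are the classical estimates for such diffusions, see \cite{Aro,Sheu}. They are immediate in the Brownian case $b=0$, $\sigma=I_d$ of \cite{HHP}.

A law $\P$ on $\Omega$ is {\it admissible}, written $\P\in\Ac^\mu$, if $\boX_N\sim\mu$ and
\begin{equation}\label{ctrl}
\d X_t=\big(b(X_t)+\sigma(X_t)\alpha_t\big)\d t+\sigma(X_t)\d W_t .
\end{equation}
Here $W$ is a $\P$-Brownian motion and $\alpha$ is progressively measurable, with $\int_0^T|\alpha_t|\d t<\infty$ a.s.\ and $\E_\P\int_{t_i}^t|\alpha_s|^2\d s<\infty$ for $t_i\le t<t_{i+1}$. Thus the energy may diverge just before each date. Set $\tau(t)=(t_{i+1}-t)/\Delta_i$ on $[t_i,t_{i+1})$. For $\eps,\lambda\in(0,1)$, define
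\[
J^\eps(\P)=\frac12\E_\P\int_0^T1_{\tau(t)\ge\eps}|\alpha_t|^2\d t,\qquad
J_\lambda(\P)=\frac12\E_\P\int_0^T\tau(t)^\lambda|\alpha_t|^2\d t,\qquad
V_\lambda=\inf_{\Ac^\mu}J_\lambda .
\]
The problem of \cite{HHP} corresponds to $\lambda=0$. By Fubini's theorem,
\begin{equation}\label{abel}
J_\lambda(\P)=\int_0^1J^\eps(\P)\,\lambda\eps^{\lambda-1}\d\eps .
\end{equation}
If $J_\lambda(\P)<\infty$, then $\int_0^T|\alpha_t|\d t$ is square integrable by the Cauchy--Schwarz inequality. Hence $M(\mu)<\infty$ is necessary for $V_\lambda<\infty$.

We denote by $\Hc_t$ the relative entropy on $\Fc_t$, by $\Wc$ the quadratic Wasserstein distance, and by $\|\cdot\|$ the $L^2$ norm of a random variable. We use two standard forms of Girsanov's theorem, see \cite{Fol,Leo,Leh}.
\begin{itemize}
\item[(G1)] If $X$ solves \eqref{ctrl} in some filtration and $\E\int_0^t|\alpha_s|^2\d s<\infty$, its law satisfies $\Hc_t(\cdot|\Q)\le\frac12\E\int_0^t|\alpha_s|^2\d s$. Equality holds if $\alpha$ is adapted to $X$.
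\item[(G2)] A law with finite entropy $k$ relative to a diffusion with coefficient $\sigma$ solves the same equation with an additional adapted drift $\sigma\theta$, where $\frac12\E\int|\theta_s|^2\d s\le k$.
\end{itemize}
We also use the entropy inequality $\int f\d m\le\Hc(m|m')+\ln\int e^f\d m'$, and Hardy's inequality
\begin{equation}\label{hardy}
\int_0^1(1-t)^{\lambda-2}\Big(\int_t^1f(s)\d s\Big)^2\d t\;\le\;\frac4{(1-\lambda)^2}\int_0^1(1-t)^\lambda f(t)^2\d t .
\end{equation}

\section{Solution for a general target law}\label{sec:sol}

The reference bridge from $x$ to $y$ of duration $\Delta$ is defined for all $x,y$. Up to time $t<\Delta$, it has density $p_{\Delta-t}(X_t,y)/p_\Delta(x,y)$ with respect to the reference started at $x$. Let $\P^*$ be the law obtained by drawing $\bolx_N$ from $\mu$ and joining $x_0,\dots,x_N$ by independent bridges. For $t\in(t_i,t_{i+1})$, set
\begin{equation}\label{drift}
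\mra^*(t,x;\bolx_i)=\sigma(x)^\top\nabla_x\ln\int\frac{p_{t_{i+1}-t}(x,y)}{p_{\Delta_i}(x_i,y)}\,\mu_i(\d y|\bolx_i),\qquad\alpha^*_t=\mra^*(t,X_t;\boX_i).
\end{equation}
In the Brownian case, this is the drift of \cite[Proposition 3.3]{HHP}. We measure the distance from a control to this feedback by
\[
G_\lambda(\P)=\frac12\E_\P\int_0^T\tau(t)^\lambda|\alpha_t-\alpha_t^*|^2\d t,\qquad 0\le\lambda<1 .
\]

\begin{thm}\label{main}
Let $\mu$ be any probability measure on $(\R^d)^N$ with a finite second moment.
\begin{itemize}
\item[(i)] The law $\P^*$ is admissible, its control is $\alpha^*$, and $J_\lambda(\P^*)<\infty$ for all $\lambda\in(0,1)$.
\item[(ii)] For every $\P\in\Ac^\mu$, we have in $[0,\infty]$
\begin{equation}\label{pyth}
\lim_{\lambda\downarrow0}\big[J_\lambda(\P)-V_\lambda\big]\;=\;\limsup_{\eps\downarrow0}\big[J^\eps(\P)-J^\eps(\P^*)\big]\;=\;\Hc(\P|\P^*).
\end{equation}
The upper limit is a limit when it is finite. In particular, $\P^*$ is the only admissible law for which $J_\lambda(\P)-V_\lambda\to0$.
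\item[(iii)] There are $C,\lambda_0>0$, depending only on the reference, $d$ and $T$, such that for $0<\lambda\le\lambda_0$ and every $\P\in\Ac^\mu$ with $J_\lambda(\P)<\infty$, the quantity $G_\lambda=G_\lambda(\P)$ is finite and
\begin{equation}\label{quant}
\big|J_\lambda(\P)-J_\lambda(\P^*)-G_\lambda\big|\;\le\;C\Big(\sqrt\lambda\,G_\lambda+\sqrt{\lambda M(\mu)G_\lambda}+\lambda M(\mu)\Big).
\end{equation}
Moreover,
\begin{equation}\label{gap}
0\le J_\lambda(\P^*)-V_\lambda\le C\lambda M(\mu),\qquad G_\lambda(\P)\le2\big(J_\lambda(\P)-V_\lambda\big)+C\lambda M(\mu).
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
Steps 1 to 5 treat a single period, $N=T=1$. We write $\nu$ for the target, $M=1+\int|y|^2\nu(\d y)$, $\tau=1-t$, and $\rho(\d t)=\lambda\tau^{\lambda-1}\d t$ with $0<\lambda\le1/4$. In view of Step 6, the competitor is allowed to solve \eqref{ctrl} in a filtration larger than that of $X$. We denote by $\P$ the law of $X$, by $\nu_t,\nu_t^*$ the laws of $X_t$ under $\P,\P^*$, and by $\E^*$ the expectation under $\P^*$. Set
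\[
j(t)=\frac12\E\int_0^t|\alpha_s|^2\d s,\qquad j^*(t)=\frac12\E^*\int_0^t|\alpha^*_s|^2\d s,\qquad g(t)=\frac12\E\int_0^t|\alpha_s-\alpha_s^*|^2\d s .
\]
Their integrals against $\rho$ are the weighted energies, denoted by $J,J^*,G$. Our aim is to bound
\[
R(t)=j(t)-j^*(t)-g(t).
\]
Constants $C$ depend only on $d$ and the bounds on the reference.

\medskip\noindent{\it Step 1: the $h$-transform.} Let
\[
F_t(x,y)=\frac{p_\tau(x,y)}{p_1(0,y)},\qquad h(t,x)=\int F_t(x,y)\nu(\d y),\qquad v=\ln h .
\]
By the parabolic Harnack inequality, $F$ is bounded on compact subsets of $(0,1)\times\R^d$, uniformly in $y$. By interior estimates, so are its derivatives in $(t,x)$. Thus $h$ is a smooth positive solution of the backward Kolmogorov equation. The density of $\P^*$ with respect to $\Q$ on $\Fc_t$, $t<1$, is $h(t,X_t)$. This is a positive martingale in a Brownian filtration, so it is continuous, including at $t=0$. By It\^o's formula it is the stochastic exponential of $\int\alpha^*\cdot\d W$. Hence $\P^*$ has control $\alpha^*$. By (G1), (G2), convexity of the entropy and \eqref{gauss},
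\begin{equation}\label{jstar}
j^*(t)=\Hc_t(\P^*|\Q)\le\E^*\ln F_t(X_t,X_1)\le\frac d2\ln\frac1\tau+CM .
\end{equation}
So $J_\lambda(\P^*)$ is finite for every $\lambda\in(0,1)$, and $\int_0^1|\alpha^*_t|\d t<\infty$ a.s. This proves (i) for one period.

For the competitor, $\P\ll\Q$ on $\Fc_t$ by (G1), and It\^o's formula gives
\[
v(t,X_t)=\int_0^t\alpha^*_s\cdot\d W_s+\frac12\int_0^t\big(|\alpha_s|^2-|\alpha_s-\alpha_s^*|^2\big)\d s .
\]
Jensen's inequality and \eqref{gauss} yield $v(s,x)\ge-C_t(M+|x|^2)$ for $0<s\le t$, and $\sup_{s\le t}|X_s|$ is square integrable. Localizing the stochastic integral therefore shows that $g(t)<\infty$. The integral is then a martingale, and $\E v(t,X_t)=j(t)-g(t)$. Consequently
\begin{equation}\label{Rid}
R(t)=\int v(t,\cdot)\,\d(\nu_t-\nu_t^*),\qquad\Hc_t(\P|\P^*)=\Hc_t(\P|\Q)-\E v(t,X_t)\le g(t).
\end{equation}
The last inequality is an equality if $\alpha$ is adapted to $X$. So far, we have not used the constraint $X_1\sim\nu$ on the competitor.

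\medskip\noindent{\it Step 2: time reversal.} Under $\P^*$, the law of $X_{[0,s]}$ given $X_s$ is the reference bridge from $0$ to $X_s$. For $0\le t<s\le1$, let
\[
k(t,s)=\int\Hc\Big(\P(X_{[t,s]}\in\cdot\,|X_s=y)\,\Big|\,\P^*(X_{[t,s]}\in\cdot\,|X_s=y)\Big)\nu_s(\d y),\qquad K(s)=k(0,s).
\]
Then
\begin{equation}\label{K}
K(t)+\Hc(\nu_t|\nu_t^*)\le g(t),\qquad k(t,s)+K(t)\le K(s).
\end{equation}
The first inequality follows from the chain rule and \eqref{Rid}. For the second, apply the chain rule to $K(s)$ by conditioning on $X_{[t,s]}$. Under the bridge, the conditional law of $X_{[0,t]}$ depends only on $X_t$, so by convexity the conditional term is at least $K(t)$.

By the time reversal formula \cite{HP}, under the bridge ending at $X_s=y$ the process $\hat X_u=X_{s-u}$ is a diffusion started at $y$, with coefficient $\sigma$ and drift $\hat b(s-u,\cdot)$, where
\[
\hat b(t,\cdot)=-b+\mathrm{div}(\sigma\sigma^\top)+\sigma\sigma^\top\nabla\ln p_t(0,\cdot).
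\]
This holds for every $y$, since the finite-dimensional laws on both sides are continuous in $y$. The drift $\hat b$ is smooth, and \eqref{grad} gives $|\hat b(t,x)|\le C(1+|x|)$ for $t\ge1/2$. If $t\geq 1/2$ and $k(t,s)<\infty$, then (G2) shows that under $\P$, for $0\le u\le s-t$,
\begin{equation}\label{rev}
\d\hat X_u=\big(\hat b(s-u,\hat X_u)+\sigma(\hat X_u)\theta_u\big)\d u+\sigma(\hat X_u)\d B_u,\qquad\frac12\E\int_0^{s-t}|\theta_u|^2\d u\le k(t,s).
\end{equation}
Here $B$ is a Brownian motion in the filtration of $\hat X$. Under $\P^*$, we have $\theta=0$.

\medskip\noindent{\it Step 3: a first bound on $R$.} Let $t_*\in[1/2,1)$, to be fixed in Step 5. Until then, the constants do not depend on it. Set
\[
\omega(t)=\frac{\Wc(\nu_t,\nu_t^*)}{\sqrt\tau},\qquad n=1+\sup_{t_*\le t<1}\big(\|X_t\|_{L^2(\P)}+\|X_t\|_{L^2(\P^*)}\big).
\]
We claim that, if $n<\infty$,
\begin{equation}\label{R1}
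|R(t)|\le C\omega(t)\big(1+\sqrt{g(t)}+\sqrt\tau\,n+\omega(t)\big),\qquad t_*\le t<1 .
\end{equation}
Let $\pi_x(\d y)=F_t(x,y)\nu(\d y)/h(t,x)$ be the law of $X_1$ given $X_t=x$ under $\P^*$, and put $\ell(x)=\int|y-x|\pi_x(\d y)$. By Jensen's inequality,
\begin{equation}\label{jensen}
v(t,x')-v(t,x)\ge\int\big(\ln p_\tau(x',y)-\ln p_\tau(x,y)\big)\pi_x(\d y).
\end{equation}
Using \eqref{grad}, and then exchanging $x$ and $x'$, we get
\begin{equation}\label{vlip}
|v(t,x')-v(t,x)|\le\frac C\tau|x-x'|\big(\sqrt\tau+\ell(x)+\ell(x')+|x-x'|\big).
\end{equation}

To bound $\ell$, consider \eqref{rev} under $\P^*$ with $s=1$, and let $\xi$ be the supremum of the norm of its martingale part on $[0,\tau]$. Since $\sigma$ is bounded, $\E^*\exp(\xi^2/(C\tau))\le2$. Gronwall's lemma, applied pathwise to $|\hat X_\tau-\hat X_u|$ backward from $u=\tau$, gives
\begin{equation}\label{incr}
|X_1-X_t|\le C\tau(1+|X_t|)+C\xi,\qquad\P^*\text{-a.s.}
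\end{equation}
Hence $\ell(x)\le C\tau(1+|x|)+C\phi(x)$ for $\nu_t^*$-a.e.\ $x$, where $\phi(x)=\E^*[\xi|X_t=x]$. By Jensen's inequality, $\int\exp(\phi^2/(C\tau))\d\nu_t^*\le2$. The entropy inequality and \eqref{K} then give
\[
\|\ell\|_{L^2(\nu_t)}+\|\ell\|_{L^2(\nu_t^*)}\le C\tau n+C\sqrt{\tau(1+g(t))}.
\]
Integrating \eqref{vlip} against an optimal coupling of $\nu_t$ and $\nu_t^*$ proves \eqref{R1}.

\medskip\noindent{\it Step 4: a priori integrability.} From now on, assume that $J<\infty$ or $g(1)<\infty$. We show that
\begin{equation}\label{apriori}
X_t\to X_1\text{ in }L^2(\P)\text{ and in }L^2(\P^*),\qquad n<\infty,\qquad G<\infty .
\end{equation}
Suppose that $J<\infty$. We have $\|X_1-X_t\|\le C\sqrt\tau+C\int_t^1\|\alpha_s\|\d s$. This tends to $0$, and $\|X_1-X_t\|^2/\tau$ is $\rho$-integrable by \eqref{hardy}. The same holds under $\P^*$. Thus $n<\infty$. Since $X_1\sim\nu$ under both laws, we also get $\int\omega^2\d\rho<\infty$. By \eqref{R1} and Young's inequality, $g\le j+g/2+C(n^2+\omega^2)$ on $[t_*,1)$. As $g(t)$ is finite and nondecreasing, it follows that $G<\infty$.

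Suppose that $g(1)<\infty$. Then $G\le g(1)$. Since paths are continuous, \eqref{Rid} gives
\[
k(1/2,1)\le\Hc(\P|\P^*)=\lim_{t\uparrow1}\Hc_t(\P|\P^*)\le g(1).
\]
Gronwall's lemma in \eqref{rev}, with $s=1$, shows that $\sup_{t\ge1/2}|X_t|$ is square integrable. Dominated convergence yields \eqref{apriori}.

\medskip\noindent{\it Step 5: transport over dyadic scales.} Let $(S_u)$ be the semigroup of $\d Z=\sigma(Z)\d B$. As $\sigma$ is Lipschitz,
\begin{equation}\label{Slip}
\Wc(mS_u,m'S_u)\le C\,\Wc(m,m'),\qquad u\le1 .
\end{equation}
Start $Z$ at $\hat X_0$ and drive it by the Brownian motion of \eqref{rev}. The It\^o isometry, Gronwall's lemma and \eqref{K} give
\[
\Wc(\nu_t,\nu_sS_{s-t})\le C\sqrt{(s-t)(K(s)-K(t))}+C(s-t)n,\qquad t_*\le t<s<1 .
\]
Apply this between the consecutive times $s_l=1-2^{-l}\tau$, $l\ge0$. Carry each bound to time $t$ by $S_{s_l-t}$, using \eqref{Slip} once, and sum over $l$. By \eqref{apriori}, $\nu_{s_l}S_{s_l-t}\to\nu S_\tau$ in $\Wc$. With the Cauchy--Schwarz inequality, we obtain
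\begin{equation}\label{chain}
\Wc(\nu_t,\nu S_\tau)\le C\sqrt{\tau e(t)}+C\tau n,\qquad e(t):=\sum_{l\ge0}2^{-l/2}\big(K(s_{l+1})-K(s_l)\big).
\end{equation}
The same bound holds for $\nu_t^*$, with $e=0$.

Since $g$ is nondecreasing and $\rho([t,1])=\tau^\lambda$, we have $K(t)\le g(t)\le\tau^{-\lambda}G$. Moreover, a change of variable gives $\int K(1-2^{-l}\tau)\rho(\d t)=2^{l\lambda}\int_{1-2^{-l}}^1K\d\rho$. Therefore
\[
\int\big(K(s_{l+1})-K(s_l)\big)\rho(\d t)\le(2^\lambda-1)2^{l\lambda}G\le\lambda2^{l\lambda}G .
\]
As $\lambda\le1/4$, the series converge, and
\begin{equation}\label{e}
e(t)\le C\tau^{-\lambda}G,\qquad\int e\,\d\rho\le C\lambda G .
\end{equation}
The second moment of $\nu S_\tau$ is at most $CM$. So \eqref{chain} and \eqref{e} imply $n\le C\sqrt{M+G}+C(1-t_*)n$. We now fix $t_*$ so that the last coefficient $C(1-t_*)$ is at most $1/2$. Since $n$ is finite, $n\le C\sqrt{M+G}$. Combining \eqref{R1} and \eqref{chain}, we get
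\begin{equation}\label{R2}
|R(t)|\le C\bar\omega(t)\big(1+\sqrt{g(t)}+\bar\omega(t)\big),\qquad\bar\omega(t):=\sqrt{e(t)}+\sqrt{\tau(M+G)},\qquad t_*\le t<1 .
\end{equation}
At $t=t_*$, this bound and \eqref{jstar} show that $g(t_*)$, $j^*(t_*)$ and $j(t_*)$ are at most $C(M+G)$. By monotonicity of these three functions, $|R|\le C(M+G)$ on $[0,t_*]$. This interval has $\rho$-measure at most $C\lambda$.

Using \eqref{e}, $g\le\tau^{-\lambda}G$ and $\int\tau^\beta\d\rho=\lambda/(\lambda+\beta)$, we also have
\begin{gather*}
\int\sqrt e\,(1+\sqrt g)\,\d\rho\le C\sqrt{\lambda G}\,(1+\sqrt G),\\
\int\Big(\bar\omega^2+\sqrt{\tau(M+G)}\,(1+\sqrt g)\Big)\d\rho\le C\lambda(M+G).
\end{gather*}
Hence
\begin{equation}\label{one}
|J-J^*-G|\le\int|R|\,\d\rho\le C\big(\sqrt\lambda\,G+\sqrt{\lambda MG}+\lambda M\big).
\end{equation}
If $g(1)<\infty$, then $e(t)\le K(1-)-K(t)\le g(1)$, and $e(t)\to0$ as $t\uparrow1$. In this case, the bounds above give
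\begin{equation}\label{Rlim}
\sup_{t<1}|R(t)|\le C\big(M+g(1)\big),\qquad\lim_{t\uparrow1}R(t)=0 .
\end{equation}

\medskip\noindent{\it Step 6: several dates.} On the $i$-th period, consider $(X_{t_i+\Delta_it}-X_{t_i})/\sqrt{\Delta_i}$ for $t\in[0,1]$. Given $X_{t_i}=x_i$, the reference coefficients become $\sqrt{\Delta_i}\,b(x_i+\sqrt{\Delta_i}\,\cdot)$ and $\sigma(x_i+\sqrt{\Delta_i}\,\cdot)$. The energies are unchanged, and the assumptions on the reference hold uniformly in $x_i$ and $\Delta_i\le T$. Under $\P^*$, given $\Fc_{t_i}$, this process is the one-period mixture of bridges whose target is the rescaled $\mu_i(\cdot|\boX_i)$. So (i) follows by integrating \eqref{jstar}.

Let $\P\in\Ac^\mu$. We condition in two different ways. First, given $\Fc_{t_i}$, the control is adapted to the path on the current period. The equality case of \eqref{Rid}, which needs no terminal constraint, then applies. Letting $t\uparrow1$ and using the chain rule over the periods, we find
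\begin{equation}\label{G0}
\Hc(\P|\P^*)=G_0(\P)=\lim_{\lambda\downarrow0}G_\lambda(\P).
\end{equation}
However, the law of $X_{t_{i+1}}$ given $\Fc_{t_i}$ need not be $\mu_i(\cdot|\boX_i)$ under $\P$. We therefore condition, secondly, on $\boX_i$ alone, and keep the rest of the past in the filtration. This is the setting of Steps 1 to 5. Taking expectations in \eqref{one}, summing over $i$ and using the Cauchy--Schwarz inequality will give \eqref{quant}, once we know that $G_\lambda(\P)$ is finite. For $\lambda_0$ small enough, \eqref{one} and Young's inequality give $J-J^*\ge G/2-C\lambda M$. Integrating and summing this inequality yields
\begin{equation}\label{coer}
J_\lambda(\P)-J_\lambda(\P^*)\ge\tfrac12G_\lambda(\P)-C\lambda M(\mu),\qquad\lambda\le\lambda_0,
\end{equation}
which is also true when $J_\lambda(\P)=\infty$. This proves the finiteness of $G_\lambda(\P)$ in (iii), hence \eqref{quant}, and also \eqref{gap}.

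It remains to prove (ii). By \eqref{gap}, we may replace $V_\lambda$ by $J_\lambda(\P^*)$. If $\Hc(\P|\P^*)<\infty$, then \eqref{Rlim}, \eqref{G0} and dominated convergence show that $J^\eps(\P)-J^\eps(\P^*)$ is bounded and tends to $\Hc(\P|\P^*)$. By \eqref{abel}, $J_\lambda(\P)-J_\lambda(\P^*)$ has the same limit. If $\Hc(\P|\P^*)=\infty$, then $J_\lambda(\P)-J_\lambda(\P^*)\to\infty$ by \eqref{G0} and \eqref{coer}. By \eqref{abel}, $J^\eps(\P)-J^\eps(\P^*)$ is not bounded above. It is bounded when $\eps$ stays away from $0$, so its upper limit at $0$ is infinite.
\end{proof}

\begin{rem}
Let $\mu^\Q$ be the law of $\boX_N$ under $\Q$, and suppose that $\Hc(\mu|\mu^\Q)<\infty$. Then $M(\mu)<\infty$ by \eqref{gauss} and the entropy inequality, and $\P^*=\frac{\d\mu}{\d\mu^\Q}(\boX_N)\,\Q$. Every $\P$ with $\boX_N\sim\mu$ and $\Hc(\P|\Q)<\infty$ is admissible, and \eqref{pyth} reads $\Hc(\P|\Q)=\Hc(\mu|\mu^\Q)+\Hc(\P|\P^*)$. For the Wiener measure, we recover \cite[Theorem 3.1]{HHP}.
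\end{rem}

\section{Value of the weighted problem}\label{sec:value}

\subsection{Optimal constant for the Brownian reference}

For the Brownian reference, the additive error in \eqref{gap} can be replaced by a universal factor.

\begin{thm}\label{sharp}
Let $\Q$ be the Wiener measure. Let $\kappa(\lambda)$ be the largest constant such that $V_\lambda\ge\kappa(\lambda)J_\lambda(\P^*)$ for every dimension, every grid and every $\mu$ with a finite second moment. For $0<\lambda<1/6$,
\[
1-\frac{2\lambda^2}{1-6\lambda}\;\le\;\kappa(\lambda)\;\le\;\Big(\frac{1-\lambda}{1+\lambda}\Big)^\lambda .
\]
In particular, $\kappa(\lambda)=1-2\lambda^2+O(\lambda^3)$.
\end{thm}

\begin{proof}
{\it Lower bound.} By the second conditioning in Step 6, it suffices to treat one period with $J<\infty$. We keep the previous notation and put $w(t)=\tau^\lambda$. We know that $G<\infty$ and that $R$ is $\rho$-integrable. Here \eqref{jensen} reads
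\begin{equation}\label{semi}
v(t,x')-v(t,x)\ge\mra^*(t,x)\cdot(x'-x)-\frac{|x'-x|^2}{2\tau}.
\end{equation}
Moreover $\hat b(t,x)=-x/t$, so that \eqref{rev} holds for all $t>0$.

Fix $\eta>0$ and $0<r_0<s'<s<1$. Choose a partition $r_0<r_1<\dots<r_L=s$ with $w(r_l)\le(1+\eta)w(r_{l+1})$. We build a process $Y$ backward from $Y_s\sim\nu_s$. Given the pieces already drawn, the piece on $[r_l,r_{l+1}]$ has the law $\P(X_{[r_l,r_{l+1}]}\in\cdot\,|X_{r_{l+1}}=Y_{r_{l+1}})$. Then $Y_t\sim\nu_t$ for all $t\in[r_0,s]$. The reversal of $Y$ solves the equation in \eqref{rev}, with a Brownian motion $B$ independent of $Y_s$. Indexing $\theta$ by forward time, we get from \eqref{K}
\begin{equation}\label{theta}
\frac12\E\int_{r_0}^sw(u)|\theta_u|^2\d u\le(1+\eta)\sum_lw(r_{l+1})\big(K(r_{l+1})-K(r_l)\big)\le(1+\eta)\int K\d\rho\le(1+\eta)G .
\end{equation}
Couple $Y_s^*\sim\nu_s^*$ optimally with $Y_s$, the pair being independent of $B$. Run $Y^*$ backward with the same $B$ and with $\theta=0$. Then $Y^*$ has law $\P^*$ on $[r_0,s]$, and solving the linear equation gives
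\begin{equation}\label{diff}
Y_t-Y_t^*=\frac ts(Y_s-Y_s^*)+\int_t^s\frac tu\,\theta_u\d u .
\end{equation}
We insert $(x,x')=(Y_t^*,Y_t)$ in \eqref{semi}, take expectations, and integrate over $[r_0,s']$ against $\rho$. The first term of \eqref{diff} has norm at most $\Wc(\nu_s,\nu_s^*)$. By \eqref{apriori} and \eqref{theta}, its contribution vanishes as $s\uparrow1$ with $r_0,s'$ fixed.

For the second term, \eqref{hardy} and \eqref{theta} bound the quadratic part by $4\lambda(1+\eta)G/(1-\lambda)^2$. The linear part equals
\[
\E\int_{r_0}^s\theta_u\cdot\Gamma_u\,\d u,\qquad\text{where}\quad\Gamma_u=\int_{r_0}^{u\wedge s'}\frac tu\,\mra^*(t,Y_t^*)\rho(\d t).
\]
Under $\P^*$, the process $\alpha_t^*=\E^*[(X_1-X_t)/\tau\,|\Fc_t]$ is a martingale, because $(X_1-X_t)/\tau$ is a martingale under each Brownian bridge. Thus $\E^*[\alpha^*_t\cdot\alpha^*_{t'}]=A(t\wedge t')$, where $A(t)=\E^*|\alpha_t^*|^2$ is nondecreasing. Write $A(t)=\zeta([0,t])$ for a.e.\ $t$, with $\zeta$ a positive measure on $[0,1)$. Then
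\[
\E|\Gamma_u|^2\le\int_0^u\!\!\int_0^uA(t\wedge t')\rho(\d t)\rho(\d t')=\int_{[0,u]}\big(w(z)-w(u)\big)^2\zeta(\d z).
\]
Direct computation gives
\[
\int_z^1\frac{(w(z)-w(u))^2}{w(u)}\d u=\frac{2\lambda^2}{1-\lambda}\int_z^1w(u)\d u,\qquad\int\zeta(\d z)\int_z^1w(u)\d u=2J^* .
\]
Hence $\int_{r_0}^s w(u)^{-1}\E|\Gamma_u|^2\d u\le4\lambda^2J^*/(1-\lambda)$. We apply the Cauchy--Schwarz inequality with \eqref{theta}. Letting $s\uparrow1$, and then $\eta\downarrow0$, $r_0\downarrow0$ and $s'\uparrow1$, we obtain
\[
J-J^*=G+\int R\,\d\rho\;\ge\;\frac{1-6\lambda+\lambda^2}{(1-\lambda)^2}\,G-\lambda\sqrt{\frac{8GJ^*}{1-\lambda}}\;\ge\;-\frac{2\lambda^2(1-\lambda)}{1-6\lambda+\lambda^2}\,J^* .
\]
The last step minimizes over $G\ge0$. This implies the lower bound.

\medskip\noindent{\it Upper bound.} Take $d=N=T=1$, $s\in(0,1)$ and $m>0$. Let $\P$ have the control
\[
\alpha_t=m(s/\tau)^\lambda\,1_{t>1-s}\,1_{E_m},\qquad E_m=\{X_{1-s}\ge m(1-s)\},
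\]
and let $\mu$ be the law of $X_1$ under $\P$. As $m\to\infty$, we have $q_m:=\P(E_m)=\exp(-m^2(1-s)/2+o(m^2))$. Moreover,
\[
V_\lambda\le J_\lambda(\P)=\frac{q_mm^2}2\,\frac{s^{1+\lambda}}{1-\lambda}.
\]
Given $E_m$, the ratio $X_1/m$ tends in probability to $y=1+\lambda s/(1-\lambda)$. Under $\P^*$, $X_t$ is the sum of $tX_1$ and an independent Brownian bridge. So for $t\in(0,1)$ and $0<y'<y$, the event $\{X_t\ge mty'\}$ has $\P^*$-probability at least $(1-o(1))q_m$. Its Wiener probability is $q_m'=\exp(-m^2ty'^2/2+o(m^2))$. If $ty'^2>1-s$, apply the entropy inequality to $\ln(q_m/q_m')$ times the indicator of this event. It gives
\[
j^*(t)\ge(1-o(1))\,q_m\ln(q_m/q_m')-q_m .
\]
Letting $y'\uparrow y$, and setting $\bar s=1-(1-s)/y^2$, we find
\[
\liminf_{m\to\infty}\frac{2j^*(t)}{q_mm^2}\ge(ty^2-1+s)_+=y^2(\bar s-\tau)_+ .
\]
The integral of the right-hand side against $\rho$ is $y^2\bar s^{1+\lambda}/(1+\lambda)$. By Fatou's lemma,
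\[
\kappa(\lambda)\le\frac{1+\lambda}{1-\lambda}\,\frac{(s/\bar s)^{1+\lambda}}{y^2}.
\]
As $s\downarrow0$, we have $y\to1$ and $s/\bar s\to(1-\lambda)/(1+\lambda)$, which gives the upper bound.
\end{proof}

\subsection{Growth of the value and information dimension}

We return to a general reference. Let $[x]_\eps=\eps\lfloor x/\eps\rfloor$, coordinatewise, and let $\Ent$ denote the Shannon entropy. Under $\mu$, set
\[
\Sigma(\eps)=\sum_{i=0}^{N-1}\Ent\big([X_{t_{i+1}}]_\eps\,\big|\,\boX_i\big).
\]
The limit of $\Sigma(\eps)/\ln(1/\eps)$, when it exists, is a conditional form of R\'enyi's information dimension. For one date and additive Gaussian noise, the comparison of smoothed and quantized entropies used below is known, see \cite{GS,WV}. Theorem \ref{main} transfers it to the value of the control problem.

\begin{prop}\label{dim}
For a fixed grid and target, as $\lambda\downarrow0$,
\[
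V_\lambda=\frac{Nd}{2\lambda}-\int_0^1\Sigma(\sqrt\eps)\,\lambda\eps^{\lambda-1}\d\eps+O(1).
\]
For $D\in[0,Nd]$, we have $2\lambda V_\lambda\to Nd-D$ if and only if $\Sigma(\eps)/\ln(1/\eps)\to D$ as $\eps\downarrow0$.
\end{prop}

\begin{proof}
We work under $\P^*$ on one rescaled period, with constants that may depend on the grid. Let $U$ be the rescaled version of $[X_{t_{i+1}}]_{\sqrt\tau}$. It is a rounding of $X_1$ to a lattice of mesh $\sqrt{\tau/\Delta_i}$. Let $t\ge1/2$, and denote by $\mathfrak h$ the differential entropy. By \eqref{gauss},
\[
j^*(t)=\Hc\big(\nu_t^*\,|\,p_t(0,\cdot)\big)=-\mathfrak h(X_t)+O(M),\qquad\mathfrak h(X_t)=\Ent(U)-\Ent(U|X_t)+\mathfrak h(X_t|U).
\]
By \eqref{incr} and Step 5, $\E^*|X_t-U|^2\le C\tau M$. Thus the difference between $U$ and the rounding of $X_t$, in lattice units, has second moment at most $CM$. It follows that $0\le\Ent(U|X_t)\le CM$. Since Gaussian laws maximize the differential entropy for a given second moment, we also get $\mathfrak h(X_t|U)\le\frac d2\ln\tau+CM$.

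Conversely, the density of $X_t$ given $X_1=y$ is at most $C\tau^{-d/2}e^{C|y|^2}$ by \eqref{gauss}. So $\mathfrak h(X_t|U)\ge\mathfrak h(X_t|X_1)\ge\frac d2\ln\tau-CM$. Therefore
\[
j^*(t)=\frac d2\ln\frac1\tau-\Ent(U)+O(M).
\]
This remains true for $t<1/2$, where each term is $O(M)$. Summing over the periods, we obtain, uniformly in $\eps\in(0,1)$,
\[
J^\eps(\P^*)=\frac{Nd}2\ln\frac1\eps-\Sigma(\sqrt\eps)+O(1).
\]
The expansion follows from \eqref{abel} and \eqref{gap}. Finally, $f(u)=J^{e^{-u}}(\P^*)$ is nondecreasing, $f(0+)=0$, and $J_\lambda(\P^*)=\int_0^\infty e^{-\lambda u}\d f(u)$. By Karamata's theorem \cite[Theorem 1.7.1]{BGT}, $\lambda J_\lambda(\P^*)\to\gamma\geq0$ as $\lambda\downarrow0$ if and only if $f(u)/u\to\gamma$ as $u\to\infty$. This proves the equivalence.
\end{proof}

\section{Examples}\label{sec:ex}

In this section, the reference is the Wiener measure.

\subsection{Autoregressive model with degenerate noise}

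Let $X_{t_{i+1}}=f_i(\boX_i)+Z_{i+1}$, where the $f_i$ are measurable with linear growth, and the $Z_i$ are independent Gaussian vectors with covariance matrices of ranks $d_i$. If some $d_i<d$, then $\mu$ is singular and every admissible law has infinite total energy. Here $\Sigma(\eps)=\sum_id_i\ln(1/\eps)+O(1)$, and Proposition \ref{dim} gives
\[
V_\lambda=\frac1{2\lambda}\sum_{i=1}^N(d-d_i)+O(1).
\]

\subsection{Empirical measure}

Let $\mu$ be uniform on $m$ distinct sample paths. On one rescaled period, the mutual information of $X_1$ and $X_t$ under $\P^*$ is $I(t)=\E^*[\ln F_t(X_t,X_1)-v(t,X_t)]$. A Gaussian computation then gives
\begin{equation}\label{expl}
j^*(t)=\frac d2\ln\frac1\tau+\frac t2\Big(\int|y|^2\nu(\d y)-d\Big)-I(t).
\end{equation}
As $t\uparrow1$, $I(t)$ tends to the Shannon entropy of the finitely supported law $\nu$. By the chain rule, the expectations of these entropies add up to $\ln m$. With \eqref{gap}, we obtain
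\[
\lim_{\lambda\downarrow0}\Big(V_\lambda-\frac{Nd}{2\lambda}\Big)=\sum_{i=0}^{N-1}\frac{\E_\mu|X_{t_{i+1}}-X_{t_i}|^2}{2\Delta_i}-\frac{Nd}2-\ln m .
\]
This finite part takes the place of the value $\Hc(\mu|\mu^\Q)$ in \cite{HHP}.

\subsection{Point mass and sharpness of Theorem \ref{main}}\label{sec:dirac}

Let $d=N=T=1$ and $\mu=\delta_0$. By \eqref{expl},
\[
J^\eps(\P^*)=\frac12\Big(\ln\frac1\eps-1+\eps\Big),\qquad J_\lambda(\P^*)=\frac1{2\lambda(1+\lambda)}.
\]

\paragraph{The order of the error in \eqref{gap} is optimal.} For $\lambda<1/2$, the control $\alpha_t=-(1-\lambda)X_t/\tau$ gives $\E X_t^2=(\tau-\tau^{2-2\lambda})/(1-2\lambda)$. It is admissible, and its cost is $(1-\lambda)/(2\lambda)$. Now take the target $\delta_0$ on $(\R^d)^N$, for which $M(\mu)=N$, and use this control in each coordinate and each period. We get
\[
J_\lambda(\P^*)-V_\lambda\ge\frac{Nd\,\lambda}{2(1+\lambda)}.
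\]

\paragraph{The upper limit in \eqref{pyth} cannot be replaced by a limit.} Take again $d=N=T=1$. Set $\eps_0=1$ and $\eps_{k+1}=\exp(-\eps_k^{-2})$, so that $\eps_{k+1}\le\eps_k/2$. Let $\alpha_t=-2X_{1-\eps_k}/\eps_k$ on $[1-\eps_k,1-\eps_k/2)$ for $k\ge0$, and $\alpha_t=0$ elsewhere. Then $X_{1-\eps_{k+1}}=W_{1-\eps_{k+1}}-W_{1-\eps_k}$. Hence $\E\int_0^1|\alpha_t|\d t<\infty$ and $X_1=0$, so the law $\P$ is admissible. Since $\E X_{1-\eps_l}^2\le1$,
\[
J^{\eps_{k+1}}(\P)\le\sum_{l\le k}\frac1{\eps_l}\le\frac2{\eps_k},\qquad\text{whereas}\qquad J^{\eps_{k+1}}(\P^*)\ge\frac{\eps_k^{-2}-1}2 .
\]
Thus $\liminf_{\eps\downarrow0}J^\eps(\P)/J^\eps(\P^*)=0$, and the lower limit of $J^\eps(\P)-J^\eps(\P^*)$ is $-\infty$.

\end{document}
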